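\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.2cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\oa}{\overline a}
\newcommand{\orr}{\overline r}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{SIR Epidemics With Prevalence-Weighted Costs and ICU Constraints: The Sharp Discount Threshold for Greedy Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the discount rates for which the greedy policy is optimal in a SIR model whose uncontrolled outbreak exceeds the ICU capacity. One unit of intervention costs $i^\eta\mu(s,i)$, where $\eta\geq0$ and $\mu$ is continuous, positive, non-decreasing in the susceptible fraction $s$ and non-increasing in the prevalence $i$. For a discount rate $q>0$, the greedy policy is optimal from every viable state if and only if $q$ is at least $\eta$ times the supremum of the epidemic growth rate over the viable set. For smaller positive rates, the ratio of the greedy cost to the optimal cost is unbounded. We also settle the case $q=0$, where the greedy cost can solve the Hamilton-Jacobi equation without being the value function. Finally, for the unit cost $i^\eta$ with $0<\eta\leq1$, and outside an explicit set of discount rates, every optimal control has at most three phases: a full lockdown, the greedy policy, and a permanent lockdown.
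\end{abstract}

\section{Introduction}

Consider a SIR epidemic (cf.\ \cite{KM}) whose contact rate can be reduced by a fraction $a\leq\oa$, and whose prevalence $i$ must remain below a level $i^*$ set by intensive-care (ICU) capacity. The \emph{greedy} policy does nothing until the state is about to leave the viable, or \emph{yellow}, zone. It then follows the boundary of this zone up to the \emph{green} zone, where no intervention is needed. For the cost $\int a\,dt$, its optimality is due to Miclo, Spiro and Weibull \cite{MSW} and, with a bound on the interventions, to Avram, Freddi and Goreac \cite{AFG}. A policy of the same type minimizes the peak under a budget \cite{MR}. Costs of the additive form $\int(\lambda_1a+\lambda_2i)\,dt$ are treated in \cite{FG}.

Freddi, Goreac, Li and Xu \cite{FGLX} let the price of an intervention depend on the state. They compute the undiscounted greedy cost and give an inequality under which it solves the Hamilton-Jacobi equation. This inequality holds for the running costs $i^\eta a$ with $0\leq\eta\leq1$. Undiscounted costs $\lambda(s,i)a$ are further studied by Goreac and Rapaport \cite{GR}.

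With such a price, waiting has two opposite effects. An intervention becomes dearer as the prevalence grows, and cheaper as it is discounted. We ask: \emph{for which discount rates $q$ is the greedy policy optimal?} To our knowledge, this dependence on $q$ has not been studied.

Theorem \ref{ThMain} gives the complete answer for the prices $i^\eta\mu(s,i)$ of Assumption \ref{AssCost}, provided an uncontrolled outbreak in a fully susceptible population exceeds $i^*$. Let $q^*$ be $\eta$ times the supremum of the uncontrolled growth rate $\beta s-\gamma$ over the yellow zone. The set of rates for which the greedy policy is optimal on the whole zone is
\[
\text{either}\quad[q^*,\infty)\quad\text{or}\quad\{0\}\cup[q^*,\infty),
\]
and an explicit condition decides between the two. Thus an arbitrarily small discount can destroy optimality, and a large one restores it. The threshold compares the growth rate of a price with the discount rate, as Hotelling's rule does \cite{Hot}. For $0<q<q^*$, there are states of small prevalence $i_0$ at which the greedy policy loses a factor that is a power of $1/i_0$ (Proposition \ref{PropAsy}).

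This delimits the scope of the verification in \cite{FGLX}. The appendix of that paper deduces optimality for all $q>0$, and then for $q=0$, in a framework with additional boundary hypotheses. One of them requires a positive running cost at $i=a=0$ outside the green zone, which multiplicative costs do not satisfy. For these costs, Theorem \ref{ThMain} shows that both conclusions can fail, although the Hamilton-Jacobi identity of \cite[Theorem 2]{FGLX} holds.

We then describe what replaces the greedy policy for the price $i^\eta$, $0<\eta\leq1$. Theorem \ref{ThStruct} shows that optimal controls are determined by two switching times. It covers every $q>0$ when $\eta=1$, and in that case one switching time suffices. When $\eta<1$, it covers all $q\geq0$ outside an explicit intermediate range, which we leave open.

Our arguments use neither viscosity uniqueness nor Pontryagin's principle. Optimality above the threshold comes from comparing trajectories at equal cumulated effort. The structure below it comes from the sign of a first variation, with trajectories parametrized by $s$ as in \cite{MSW,FG}. For $q=0$, this is the classical method based on Green's theorem (see \cite{HL}, and \cite{MR} for the SIR model). For $q>0$, the relevant density depends on the future of the trajectory, and the main step is to show that it changes sign at most once.

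Section \ref{Sec2} collects the geometry of the system. The threshold is established in Section \ref{Sec3}, and Section \ref{Sec4} deals with the optimal controls below it. Two computations are postponed to the Appendix.

We write $x\vee y=\max\{x,y\}$ and $x\wedge y=\min\{x,y\}$. The notation $f\asymp g$ means that $f/g$ stays between two positive constants. Controls that agree almost everywhere are identified.

\section{The controlled SIR system and its geometry}\label{Sec2}

\subsection{The dynamics}
On $\mathbb T:=\{(s,i):\ s,i>0,\ s+i\leq1\}$, we consider
\begin{equation}\label{SIR}
\dot s=-\beta(1-a)si,\qquad \dot i=\big(\beta(1-a)s-\gamma\big)i,
\end{equation}
with measurable controls $a:[0,\infty)\to[0,\oa]$. As in \cite{FGLX}, $0<\oa<1$ and $0<\gamma<\beta(1-\oa)$. The value $a=\oa$ is called \emph{lockdown}. The immunity thresholds and the growth rates, without and with lockdown, are
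\[
\sigma:=\frac\gamma\beta,\qquad \kappa:=\frac{\gamma}{\beta(1-\oa)},\qquad r(s):=\beta s-\gamma,\qquad \orr(s):=\beta(1-\oa)s-\gamma .
\]
For every control, $i(t)\to0$ and $s$ decreases strictly to a limit $s_\infty\in(0,\kappa)$; see \cite[Proposition 2.4]{FG}. Adding the two equations gives
\begin{equation}\label{Mass}
\gamma\int_0^\infty i\,dt\leq1 .
\end{equation}

\subsection{The yellow and green zones}
Fix $i^*\in(0,1)$. A control is \emph{admissible} if $i(t)\leq i^*$ for all $t\geq0$. Set
\[
F_c(s):=s-c-c\log\frac sc,\qquad Y(s):=i^*-F_\kappa(s\vee\kappa),\qquad G(s):=i^*-F_\sigma(s\vee\sigma).
\]
By \cite[Theorem 2.3]{AFG}, the states from which some control is admissible, and those from which every control is admissible, form respectively the sets
\[
\Y=\{(s,i)\in\mathbb T:\ i\leq Y(s)\},\qquad \G=\{(s,i)\in\mathbb T:\ i\leq G(s)\}.
\]
Admissible trajectories stay in $\Y$, and the constant control $\oa$ is admissible from every point of $\Y$. Let $s_\G$ be the zero of $G$, and let $s_\Y$ be the minimum of $1$ and the zero of $Y$.

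\begin{assumption}\label{AssOut}
Throughout the paper, $s_\G<1$.
\end{assumption}

This says that an uncontrolled outbreak in a fully susceptible population exceeds $i^*$. Since $G<Y$ on $(\sigma,\infty)$, it implies $s_\G<s_\Y$.

The function $H(s,i):=i-i^*+F_\sigma(s)$ satisfies
\begin{equation}\label{dH}
\dot H=-\gamma\,a\,i .
\end{equation}
On $\Y\setminus\G$ one has $s>\sigma$ and $H>0$, whereas $H\leq0$ on $\Y\cap\{s=\sigma\}$. Hence an admissible trajectory starting in $\Y\setminus\G$ enters $\G$ exactly when $H$ reaches $0$.

The map $s\mapsto H(s,Y(s))$ is an increasing bijection from $[\sigma,\infty)$ onto $[0,\infty)$. Let $S$ be its inverse and let $I:=Y\circ S$, which is non-increasing. Since $H(s,i)\leq H(s,Y(s))$ on $\Y$, we get
\begin{equation}\label{SI}
s\geq S\big(H(s,i)\big),\qquad i\leq Y(s)\leq I\big(H(s,i)\big)\qquad\text{on }\Y\setminus\G,
\end{equation}
with equalities when $i=Y(s)$.

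\subsection{Paths and the greedy policy}
An admissible trajectory is the graph of a function $i=\iota(s)$ on $(s_\infty,s_0]$, which we call its \emph{path}. One has $\iota'=\frac{\sigma}{(1-a)s}-1$, so that
\begin{equation}\label{Path}
\frac\sigma s-1\leq\iota'(s)\leq\frac\kappa s-1,\qquad 0<\iota\leq Y .
\end{equation}
Conversely, suppose a path is modified on a compact interval, with the same values at the endpoints, into a Lipschitz function satisfying \eqref{Path}. The result is again the path of an admissible control: one reads $a$ from $\iota'$, and time from $dt=-ds/(\beta(1-a)s\iota)$. The extreme slopes in \eqref{Path} correspond to the \emph{free orbits} $c-F_\sigma$ and the \emph{lockdown orbits} $c-F_\kappa$, with $c$ constant.

The greedy feedback is
\[
a^*(s,i):=\Big(1-\frac\sigma s\Big)\wedge\oa\quad\text{if }s>\sigma\text{ and }i=Y(s),\qquad a^*(s,i):=0\quad\text{otherwise}.
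\]
We mark the quantities it generates with a subscript $g$. If $s_0>\sigma$, its path on $[\sigma,s_0]$ is
\[
\iota_g=\big(i_0+F_\sigma(s_0)-F_\sigma\big)\wedge Y .
\]
The greedy trajectory reaches $s=\sigma$ in finite time, and $i_g$ is non-decreasing until then. By \eqref{Path}, every admissible path with the same initial point satisfies
\begin{equation}\label{Highest}
\iota\leq\iota_g\qquad\text{on }(\sigma\vee s_\infty,s_0].
\end{equation}

\section{The discount threshold}\label{Sec3}

\subsection{The control problem}

\begin{problem}\label{Pb}
Given $q\geq0$ and $x_0=(s_0,i_0)\in\Y$, minimize over admissible controls
\[
J_q(x_0,a):=\int_0^\infty e^{-qt}\lambda\big(s(t),i(t)\big)\,a(t)\,dt .
\]
\end{problem}

We denote by $V_q$ the value function, by $W_q$ the greedy cost, and by $U_q:=J_q(\cdot,\oa)$ the cost of a permanent lockdown. Stopping the integral at the entrance into $\G$, as in \cite{FGLX}, does not change $V_q$ or $W_q$. We write $r_0:=r(s_0)$ and $\orr_0:=\orr(s_0)$.

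\begin{assumption}\label{AssCost}
The price is $\lambda(s,i)=i^\eta\mu(s,i)$, where $\eta\geq0$ and $\mu:(0,1]\times[0,1]\to(0,\infty)$ is continuous, non-decreasing in $s$ and non-increasing in $i$.
\end{assumption}

Examples are $i^\eta$, $si$ and $i/(1+ci)$ with $c>0$. For $\eta\leq1$, these prices have the monotonicity required in \cite[Example 2]{FGLX}. The factor $\mu$ is bounded, and it is bounded away from $0$ on $\{s\geq\sigma\}$. On $\G$, the only optimal control is $a=0$.

\subsection{A comparison at equal effort}
The \emph{effort} of a control is $A(t):=\int_0^ta(u)\,du$. For $0<m<A(\infty)$, let $t(m)$ be the first time at which $A=m$.

\begin{lemma}\label{LemEffort}
Let $x_0\in\Y\setminus\G$, let $M:=A_g(\infty)$, and let $a$ be admissible. Then $A(\infty)\geq M$. Fix $0<m<M$, and let $(t,s,i)$ and $(t_g,s_g,i_g)$ be the times and states at which $a$ and the greedy policy reach the effort $m$. Then
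\begin{equation}\label{Three}
s_g\leq s,\qquad i_g\geq i,\qquad i_g\,e^{-r_0t_g}\leq i\,e^{-r_0t}.
\end{equation}
In particular, $t_g\geq t$. If the last inequality in \eqref{Three} is an equality, then $t_g=t$.
\end{lemma}

\begin{proof}
Let $\Phi(h):=\int_0^h\frac{du}{\gamma I(u)}$ for $0\leq h\leq H(x_0)$. By \eqref{dH} and \eqref{SI}, outside $\G$,
\[
\frac{d}{dt}\Phi(H)=-\frac{a\,i}{I(H)}\geq-a,
\]
with equality for the greedy policy. Hence $M=\Phi(H(x_0))$, and $\Phi(H)\geq M-A$ up to the entrance into $\G$. In particular, the state remains outside $\G$ as long as $A<M$.

Suppose that $A(\infty)<M$. Then $F_\sigma(s)\geq H$ stays above a positive constant, so $s_\infty>\sigma$. This gives $\log(i(t)/i_0)\geq r(s_\infty)t-\beta M\to\infty$, which is impossible.

At the effort $m$, we have $H\geq H_g>0$, and the greedy state lies on the graph of $Y$. By \eqref{SI},
\[
s_g=S(H_g)\leq S(H)\leq s,\qquad i_g=I(H_g)\geq I(H)\geq i .
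\]

For the third inequality, we introduce the clock
\[
\omega:=\log\frac{i}{i_0}+\gamma A=\int_0^t(1-a)\,r(s)\,du=\int_{s}^{s_0}\frac{u-\sigma}{u\,\iota(u)}\,du .
\]
It increases strictly while $s>\sigma$. The first expression shows that $\omega_g\geq\omega$ at the effort $m$. Let $\varsigma(v)$ be the susceptible fraction when the clock reads $v$. The last expression and \eqref{Highest} show that $\sigma<\varsigma_g(v)\leq\varsigma(v)$ for $0\leq v\leq\omega$.

Now $\frac{d}{dt}\log(ie^{-r_0t})=-\beta s_0a-\beta(1-a)(s_0-s)$. Integrating, we find
\begin{equation}\label{Clock}
\log\frac{i\,e^{-r_0t}}{i_0}=-\beta s_0m-\int_0^{\omega}\frac{s_0-\varsigma(v)}{\varsigma(v)-\sigma}\,dv .
\end{equation}
The integrand is positive for $v>0$, and it is a decreasing function of $\varsigma$. For the greedy policy, both the integrand and the interval of integration are therefore at least as large. This proves \eqref{Three}, and $t_g\geq t$ follows because $r_0>0$. Equality forces $\omega_g=\omega$, hence $i_g=i$ and $t_g=t$.
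\end{proof}

\begin{proposition}\label{PropSuff}
Let $x_0\in\Y$, and let $D:[0,\infty)\to[0,\infty)$ be such that $D(t)e^{\eta r_0t}$ is non-increasing. Under Assumption \ref{AssCost}, the greedy policy minimizes $\int_0^\infty D(t)\lambda(s,i)a\,dt$ over admissible controls. In particular, it solves Problem \ref{Pb} whenever $q\geq\eta r_0$, and it is the only solution if moreover $q>0$.
\end{proposition}

\begin{proof}
We may assume that $x_0\notin\G$. With the effort as integration variable, the cost is $\int_0^{A(\infty)}p(m)\,dm$, where
\[
p(m):=\big[D(t)e^{\eta r_0t}\big]\cdot\big[i\,e^{-r_0t}\big]^\eta\cdot\mu(s,i)\qquad\text{at }t=t(m).
\]
By Lemma \ref{LemEffort}, $A(\infty)\geq M$, and for $m<M$ each of the three factors is minimized by the greedy policy. This proves optimality.

Let now $D(t)=e^{-qt}$ with $q>0$ and $q\geq\eta r_0$, and let $a$ be optimal. All the factors are positive. So $A(\infty)=M$, and each factor equals its greedy counterpart for almost every $m$. If $q>\eta r_0$, the first factor gives $t(m)=t_g(m)$. If $q=\eta r_0$, then $\eta>0$, and the second factor gives the same conclusion by Lemma \ref{LemEffort}. Hence $A=A_g$.
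\end{proof}

\begin{remark}
Take $\lambda=1$ and $D=\mathbf 1_{[0,T]}$. We find that the greedy policy minimizes the cumulated effort at every date $T$, among controls that respect the constraint for all time.
\end{remark}

\subsection{The cost of waiting at small prevalence}

\begin{lemma}\label{LemLow}
Let $q\geq0$, $s_1>s_\G$ and $c>0$. Under Assumption \ref{AssCost}, $V_q$ is bounded away from $0$ on $\{(s_1,i)\in\Y:\ i\geq c\}$.
\end{lemma}

\begin{proof}
As long as $H\geq H(s_1,0)+c/2$, the state is outside $\G$. Thus $\sigma<s\leq s_1$ and $i=H-H(s,0)\geq c/2$. By \eqref{Mass}, this period lasts at most $2/(\gamma c)$. During it, $H$ drops by at least $c/2$, which by \eqref{dH} takes an effort of at least $c/(2\gamma)$. This effort is paid at a discounted price of at least $e^{-2q/(\gamma c)}(c/2)^\eta\mu(\sigma,1)$.
\end{proof}

\begin{proposition}\label{PropAsy}
Under Assumption \ref{AssCost}, let $s_\G<s_0<s_\Y$ and $0<q<\eta r_0$, with $q\neq\eta\orr_0$. As $i_0\to0$,
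\[
W_q(s_0,i_0)\asymp i_0^{\,q/r_0},\qquad
V_q(s_0,i_0)\asymp U_q(s_0,i_0)\asymp
\begin{cases}
i_0^{\,\eta},&\text{if }q>\eta\orr_0,\\[2pt]
i_0^{\,q/\orr_0},&\text{if }q<\eta\orr_0.
\end{cases}
\]
In both cases, $W_q/V_q$ grows like a positive power of $1/i_0$.
\end{proposition}

\begin{proof}
Fix $s_1\in(s_\G,s_0)$ so close to $s_0$ that
\[
\eta r(s_1)>q,\qquad 2c:=F_\sigma(s_0)-F_\sigma(s_1)<Y(s_0),
\]
and also $s_1>\kappa$ if $s_0>\kappa$. The constants below do not depend on $i_0$.

\emph{The greedy cost.} For small $i_0$, the greedy trajectory is free until $s=s_1$, where its prevalence is $i_0+2c$. Along this arc, $s_0-s\leq Ci$. Its duration is therefore
\begin{equation}\label{Time}
\theta=\int_{i_0}^{i_0+2c}\frac{di}{i\,r(s)}=\frac1{r_0}\log\frac1{i_0}+O(1).
\end{equation}
We have $W_q(x_0)=e^{-q\theta}W_q(s_1,i_0+2c)$. The last factor is at most $\mu(1,0)/q$, and it is bounded below by Lemma \ref{LemLow}.

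\emph{Upper bounds.} Under a permanent lockdown, $i(t)\leq1\wedge i_0e^{\orr_0t}$. Hence
\[
V_q(x_0)\leq U_q(x_0)\leq C\int_0^\infty e^{-qt}\big(1\wedge i_0e^{\orr_0t}\big)^\eta dt,
\]
and this integral has the announced order in both cases.

\emph{Lower bound when $q<\eta\orr_0$.} Here $s_0>s_1>\kappa$. By \eqref{Path}, every admissible path lies above the lockdown orbit through $x_0$. It therefore reaches $s_1$ with a prevalence of at least $F_\kappa(s_0)-F_\kappa(s_1)>0$. Since $dt=-ds/(\beta(1-a)s\iota)$, it does so no later than the lockdown trajectory. As in \eqref{Time}, the latter takes a time $\orr_0^{\,-1}\log(1/i_0)+O(1)$. Lemma \ref{LemLow} gives $V_q(x_0)\geq c'i_0^{q/\orr_0}$.

\emph{Lower bound when $q>\eta\orr_0$.} Since $I\leq1$, the greedy effort satisfies $M\geq H(x_0)/\gamma>c/\gamma$. By Lemma \ref{LemEffort}, any admissible control reaches the effort $c/\gamma$ at a finite time $t_1$. On $[0,t_1]$, \eqref{dH} gives $H\geq H(s_1,0)+c$. On this interval we thus have $s>\sigma$, and $i\geq c$ whenever $s\leq s_1$. By \eqref{Mass}, the time spent in $\{s\leq s_1\}$ before $t_1$ is at most $1/(\gamma c)$. Moreover,
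\[
\frac{d}{dt}\log\big(e^{-qt}i^\eta\big)=\eta r(s)-q-\eta\beta sa\geq-q\,\mathbf 1_{s\leq s_1}-\eta\beta a .
\]
It follows that $e^{-qt}i^\eta\geq c'i_0^\eta$ on $[0,t_1]$. The effort $c/\gamma$ therefore costs at least $c''i_0^\eta$.
\end{proof}

\subsection{The threshold}

\begin{theorem}\label{ThMain}
Under Assumptions \ref{AssOut} and \ref{AssCost}, set
\[
q^*:=\eta\,(\beta s_\Y-\gamma).
\]
The set of rates $q\geq0$ for which the greedy policy is optimal from every state of $\Y$ is
\[
\begin{cases}
\{0\}\cup[q^*,\infty),&\text{if }\eta\leq1\text{ and }s_\G\geq\kappa,\\
[q^*,\infty),&\text{otherwise.}
\end{cases}
\]
\end{theorem}

\begin{proof}
If $q\geq q^*$, Proposition \ref{PropSuff} applies at every state. If $0<q<q^*$, choose $s_0\in(s_\G,s_\Y)$ with $q<\eta r_0$ and $q\neq\eta\orr_0$. By Proposition \ref{PropAsy}, $V_q(s_0,i_0)<W_q(s_0,i_0)$ for small $i_0$.

It remains to consider $q=0$ with $\eta>0$. As in \cite{FGLX}, let $\tilde\lambda:=\lambda/(\gamma i)$. By \eqref{dH}, for $x_0\in\Y\setminus\G$,
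\begin{equation}\label{J0}
J_0(x_0,a)=\int_0^\infty\tilde\lambda(s,i)\,(-\dot H)\,dt,\qquad W_0(x_0)=\int_0^{H(x_0)}\tilde\lambda\big(S(h),I(h)\big)\,dh .
\end{equation}
\begin{enumerate}
\item Let $\eta\leq1$. Then $\tilde\lambda(s,i)\geq\tilde\lambda(S(H),I(H))$ on $\Y\setminus\G$, by \eqref{SI}. So $J_0\geq W_0$ for every admissible trajectory that enters $\G$. If $s_\G\geq\kappa$, all of them do, because $s_\infty<\kappa$ and $i\to0$. The greedy policy is then optimal.
\item Let $s_\G<\kappa$, and take $s_0\in(s_\G,\kappa)$. Then $\orr_0<0$, so $U_0(s_0,i_0)\leq Ci_0^\eta$. On the other hand, $H(s_0,0)>0$, so $W_0(s_0,i_0)$ stays away from $0$ as $i_0\to0$. The greedy policy is not optimal for small $i_0$.
\item Let $\eta>1$, and take $s_0\in(s_\G,s_\Y)$. As $i_0\to0$, we have $\tilde\lambda(x_0)\to0$. By \eqref{SI}, the value of $\tilde\lambda(S(h),I(h))$ at $h=H(x_0)$ stays away from $0$. For small $i_0$, \eqref{J0} shows that a short lockdown followed by the greedy policy costs less than $W_0(x_0)$.\qedhere
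\end{enumerate}
\end{proof}

\begin{remark}
\begin{enumerate}
\item Let $0<\eta\leq1$ and $s_\G<\kappa$. By \cite[Theorem 2]{FGLX}, $W_0$ solves the Hamilton-Jacobi equation almost everywhere, and yet $W_0\neq V_0$. The proof shows that $W_0$ is the least cost among the trajectories that reach $\G$. Cheaper trajectories converge to a disease-free state $(s_\infty,0)$ without reaching it.
\item For $q>0$, requiring trajectories to reach $\G$ changes neither $V_q$ nor the conclusion. Indeed, switching to the greedy policy at time $T$ adds at most $O(e^{-qT})$ to the cost.
\item For a fixed $q\in(0,q^*)$, the failure persists for the strictly positive price $\lambda+\delta$ with $\delta>0$ small, since every cost changes by at most $\delta/q$.
\end{enumerate}
\end{remark}

\begin{example}
Take the data of \cite[Example 1]{FGLX}: $\beta=1/3$, $\gamma=1/14$, $\oa=0.6$ and $i^*=0.056$. Then
\[
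s_\G\simeq0.409<\kappa\simeq0.536,\qquad s_\Y\simeq0.819,\qquad q^*\simeq0.20\,\eta\ \text{ per day}.
\]
For $\lambda=i$, the greedy policy is thus optimal on all of $\Y$ only if the discount factor halves in less than three and a half days. For $q=0$ and $x_0=(0.5,10^{-4})$, we get $W_0=H(x_0)/\gamma\simeq0.68$, whereas $U_0\leq\oa\,i_0/|\orr_0|=0.0126$.
\end{example}

\section{Optimal controls below the threshold}\label{Sec4}

Throughout this section,
\begin{equation}\label{Power}
\lambda=i^\eta,\qquad 0<\eta\leq1,\qquad q\geq0,\qquad(\eta,q)\neq(1,0).
\end{equation}
The pair $(1,0)$ is degenerate: by \eqref{dH}, the cost then depends only on the initial and limit states. We set
\[
s_q:=\sigma+\frac{q}{\eta\beta},\qquad \eps:=(1-\eta)\gamma-q .
\]
By Proposition \ref{PropSuff}, the greedy policy is optimal on $\{s\leq s_q\}$. When $\eps>0$, we also set
\[
s_\eps:=\frac{\kappa\,\eps}{(1-\eta)\gamma},\qquad \hat s:=s_q\vee s_\eps .
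\]

\begin{assumption}\label{AssS}
Either $\eps\leq0$, or $\eps>0$ and
\begin{equation}\label{CondS}
\eps\Big(\frac\kappa{\hat s}-1\Big)\leq\eta(1-\eta)\beta\,|s_q-s_\eps| .
\end{equation}
\end{assumption}

This holds whenever $q\geq(1-\eta)\gamma$, hence always when $\eta=1$. When $\eta<1$, it also holds for $q=0$ and for all small $q>0$, because $\hat s=s_\eps=\kappa>s_q$ at $q=0$.

\subsection{The first variation}
For an admissible control of finite cost, define
\[
P(t):=e^{-qt}i(t)^\eta,\qquad R(t):=\int_t^\infty P\,a\,du,\qquad Z(t):=P(t)\Big(1-\eta-\frac{\eps}{\beta s(t)}\Big)-qR(t).
\]
Note that $Z(t)\to0$ as $t\to\infty$. We also regard these quantities as functions of $s$ along the path. The next lemma is proved in the Appendix.

\begin{lemma}\label{LemVar}
Let $w(s):=\eta(1-s_q/s)$. The following assertions hold.
\begin{enumerate}
\item Along the path,
\begin{equation}\label{Rep}
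(q+\eta\gamma)R(s)=P(s)+\int_{s_\infty}^s\frac{P\,w}{\iota}\,du .
\end{equation}
\item Almost everywhere in time, $\dot Z=\dfrac{P}{\beta s}\,N_a(s,i)$, where
\begin{equation}\label{N}
N_a(s,i):=\eta\beta(s-s_q)\big[(1-\eta)\beta(1-a)s-\eps\big]-\eps\beta(1-a)\,i .
\end{equation}
\item Let $v$ be Lipschitz and vanish outside $(s_1,s_2)$, where $s_\infty<s_1<s_2\leq s_0$. Suppose that $\iota+\delta v$ satisfies \eqref{Path} for small $\delta\geq0$. Then the cost $J(\delta)$ of this path satisfies
\begin{equation}\label{Var}
J'(0^+)=-\frac1\gamma\int_{s_1}^{s_2}\frac{Z\,v}{\iota^2}\,ds .
\end{equation}
\end{enumerate}
\end{lemma}

It is therefore profitable to lower the path where $Z<0$, and to raise it where $Z>0$.

\subsection{A single change of sign}
Define on $\Y$ the function
\[
z(s,i):=i^\eta\Big(1-\eta-\frac{\eps}{\beta s}\Big)-qV_q(s,i).
\]
Every admissible control of finite cost starting at $x$ satisfies $Z(0)\leq z(x)$. The tails of an optimal control are optimal, so along an optimal trajectory $Z(t)=e^{-qt}z(s(t),i(t))$.

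\begin{lemma}\label{LemSign}
Under \eqref{Power} and Assumption \ref{AssS}, let $x=(s,i)\in\Y$ satisfy $s>\sigma$ and $z(x)\leq0$. Then $N_a(x)>0$ for every $a\in[0,\oa]$.
\end{lemma}

\begin{proof}
\emph{Step 1: if $\sigma<s\leq s_q$, the greedy policy from $x$ has $Z(0)>0$.} Note that $q>0$ in this case.

Suppose first that $\eps\leq0$. Since $w<0$ below $s_q$, \eqref{Rep} gives $(q+\eta\gamma)R<P$ at time $0$. Hence
\[
Z(0)>i^\eta\Big(1-\eta-\frac\eps{\beta s}-\frac q{q+\eta\gamma}\Big).
\]
The expression in parentheses is non-increasing in $s$ and vanishes at $s_q$, so it is non-negative.

Suppose now that $\eps>0$. Until the greedy trajectory reaches $\sigma$, its prevalence is non-decreasing, that is, $\beta(1-a)s\geq\gamma$. The square bracket in \eqref{N} is then at least $q$, and so $N_a<0$. Thus $Z$ decreases strictly to its value at $s=\sigma$. There $R=0$, and this value is $Pq/\gamma\geq0$.

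Since $z(x)\leq0$, Step 1 shows that $s>s_q$. If $\eps\leq0$, the conclusion now follows from \eqref{N}, because $(\eta,\eps)\neq(1,0)$.

\emph{Step 2: the case $\eps>0$, $s>s_q$.} The quotient $N_a(x)/(1-a)$ is decreasing in $a$. It is therefore enough to exclude $N_{\oa}(x)\leq0$. Let $L$ be the lockdown orbit through $x$. Along it,
\[
N_{\oa}(u,L(u))=\beta(1-\oa)\,n(u),\qquad n(u):=\eta(1-\eta)\beta(u-s_q)(u-s_\eps)-\eps L(u).
\]
The derivative
\[
n'(u)=\eta(1-\eta)\beta(2u-s_q-s_\eps)-\eps\Big(\frac\kappa u-1\Big)
\]
is strictly increasing, and \eqref{CondS} says that $n'(\hat s)\geq0$. So $n$ is strictly increasing on $[\hat s,\infty)$. Moreover, $n(u)<0$ whenever $s_q<u\leq\hat s$ and $L(u)>0$.

Assume that $N_{\oa}(x)\leq0$. Starting at $x$, apply the lockdown until the susceptible fraction reaches $s_q$, and the greedy policy afterwards. If $s_q$ is never reached, keep the lockdown forever; its cost is finite since $s_\infty<\kappa$. By the properties of $n$, we have $N_{\oa}<0$ at all positive times of the lockdown, so $Z$ decreases strictly during it. If the lockdown is permanent, $Z$ tends to $0$. Otherwise $Z\geq0$ when it ends, by Step 1 if $q>0$, and by the definition of $Z$ if $q=0$. In all cases $z(x)\geq Z(0)>0$, which is a contradiction.
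\end{proof}

\subsection{The three phases}

\begin{theorem}\label{ThStruct}
Under \eqref{Power} and Assumption \ref{AssS}, Problem \ref{Pb} has a solution for every $x_0\in\Y$. Every solution has the form
\[
a(t)=\begin{cases}
\oa,&0\leq t<T_1,\\
a^*\big(s(t),i(t)\big),&T_1\leq t<T_2,\\
\oa,&t\geq T_2,
\end{cases}
\]
for some $0\leq T_1\leq T_2\leq\infty$. Furthermore,
\begin{enumerate}
\item if $q\geq(1-\eta)\gamma$ (in particular if $\eta=1$), or if $s_\G\geq\kappa$, one can take $T_2=\infty$;
\item if $q=0$, one can take $T_1=0$.
\end{enumerate}
\end{theorem}

\begin{proof}
By \cite[Theorem 5.1]{FG}, an optimal control exists from every viable state when the running cost is non-negative, continuous in $(t,s,i,a)$ and convex in $a$. This is the case here. Let $a$ be optimal, with path $\iota$. We may assume that $x_0\notin\G$. Let $t_\sigma\in(0,\infty]$ be the time at which $s$ reaches $\sigma$.

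By Lemma \ref{LemSign} and continuity, $Z$ is strictly increasing near every time $t<t_\sigma$ at which $Z(t)\leq0$. Hence there is $t_Z\in[0,t_\sigma]$ such that
\[
Z<0\ \text{ on }[0,t_Z),\qquad Z>0\ \text{ on }(t_Z,t_\sigma).
\]
Put $s_Z:=s(t_Z)$, where $s(\infty):=s_\infty$. We denote by $E_u$ and $L_u$ the free orbit and the lockdown orbit through $(u,\iota(u))$.

\emph{Before $t_Z$.} Let $s_Z<s_1<s_0$, and set $\underline\iota:=L_{s_0}\vee E_{s_1}$ on $[s_1,s_0]$. By \eqref{Path}, $\underline\iota\leq\iota$, with equality at both endpoints. The function $\underline\iota$ satisfies the slope bounds, so $v:=\underline\iota-\iota\leq0$ is an allowed variation. If $v$ were not identically zero, \eqref{Var} would give $J'(0^+)<0$. Hence $\iota=\underline\iota$.

Since $L_{s_0}-E_{s_1}$ is increasing in $s$, this path is a lockdown arc followed by a free arc, either of which may be empty. Letting $s_1\downarrow s_Z$, we find $T_1\leq t_Z$ such that $a=\oa$ on $[0,T_1)$ and $a=0$ on $[T_1,t_Z)$. On the free arc, $Y(s)-i$ decreases strictly in time. It is therefore positive before $t_Z$, and $a=a^*$ on $[T_1,t_Z)$.

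\emph{After $t_Z$.} Suppose that $t_Z<t_\sigma$, and let $\iota_g$ be the greedy path from $(s_Z,\iota(s_Z))$. For $\sigma\vee s_\infty<s_1<s_Z$, set $\overline\iota:=\iota_g\wedge L_{s_1}$ on $[s_1,s_Z]$. This function satisfies \eqref{Path}. By \eqref{Path} and \eqref{Highest}, $\overline\iota\geq\iota$, with equality at both endpoints. Formula \eqref{Var} with $v:=\overline\iota-\iota$ gives $\iota=\overline\iota$.

Since $L_{s_1}-\iota_g$ is non-decreasing in $s$, this path is a greedy arc followed by a lockdown arc. As $s_1$ is arbitrary, either the control is greedy up to $t_\sigma$, or it switches once to a lockdown that lasts until $t_\sigma$.

\emph{The final phase.} If $t_\sigma=\infty$, the announced form is proved. Suppose that $t_\sigma<\infty$. Once in $\G$, the optimal control is $0=a^*$. A lockdown arc lasting until $t_\sigma$ would thus lie outside $\G$ before that time, and so would end at $(\sigma,i^*)$. But $i$ decreases strictly under lockdown near $s=\sigma$, so the constraint would be violated just before $t_\sigma$. Hence no such arc exists, and the form holds with $T_2=\infty$.

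\emph{The special cases.} Suppose that $T_2<\infty$. The trajectory then never enters $\G$, so $s_\G\leq s_\infty<\kappa$. Suppose in addition that $\eps\leq0$, which implies $q>0$. By the uniqueness in Proposition \ref{PropSuff}, the trajectory never enters $\{s\leq s_q\}$. Then $N_a>0$ throughout, and $Z$ increases strictly to $0$. So $t_Z=\infty$, and the control is a lockdown followed by a free arc. Being eventually equal to $\oa$, it is identically $\oa$, and we may take $T_1=T_2=\infty$. This proves the first assertion.

If $q=0$, then $Z=(1-\eta)P\,(1-\sigma/s)>0$ before $t_\sigma$. So $t_Z=0$, which proves the second assertion.
\end{proof}

\begin{remark}
\begin{enumerate}
\item For $\eta=1$ and $q>0$, the optimal controls differ from the greedy policy only by an initial lockdown. For $\eta<1$ and $q=0$, they differ from it only by a lockdown that is never lifted. In both cases, Problem \ref{Pb} reduces to a minimization over a single time.
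\item Assumption \ref{AssS} is used only in Step 2 of Lemma \ref{LemSign}, and it plays no role in Theorem \ref{ThMain}. For $\oa=0.6$ and $\eta=1/2$, it excludes exactly the rates with $3/22<q/\gamma<(\sqrt{76}-7)/6\simeq0.286$. We do not know whether the three-phase form persists when the assumption fails, and we have not determined the optimal controls below the threshold when $\eta>1$.
\end{enumerate}
\end{remark}

\section{Appendix}

\begin{proof}[Proof of Lemma \ref{LemVar}]
1. From \eqref{SIR},
\[
\dot P=P\big[(1-a)\beta s\,w(s)-(q+\eta\gamma)a\big].
\]
We integrate over $[t,\infty)$, using $P\to0$ and $(1-a)\beta s\,dt=-ds/\iota$, to obtain \eqref{Rep}. The integral converges because the cost is finite. It converges absolutely because $w$ has a constant sign near $s_\infty$.

2. Put $b:=\beta s$ and $b_a:=(1-a)\beta s$. Differentiating $Z$ gives
\[
\frac{b\,\dot Z}{P}=(\eta b_a-q-\eta\gamma)\big((1-\eta)b-\eps\big)+q(b-b_a)-\eps\beta(1-a)i .
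\]
Since $\eta\eps+q=(1-\eta)(q+\eta\gamma)$, the first two terms add up to $(\eta b-q-\eta\gamma)\big((1-\eta)b_a-\eps\big)$. Finally, $\eta b-q-\eta\gamma=\eta\beta(s-s_q)$, which yields \eqref{N}.

3. Put $\alpha:=q/\gamma$. By \eqref{SIR}, $\log(i/i_0)+\gamma t=\int_s^{s_0}du/\iota$. Therefore
\[
P(s)=i_0^{-\alpha}\,\iota(s)^{\alpha+\eta}\exp\Big(-\alpha\int_s^{s_0}\frac{du}{\iota(u)}\Big).
\]
When $\iota$ is replaced with $\iota+\delta v$, the derivative of $\log(P/\iota)$ at $\delta=0$ is
\[
(\alpha+\eta-1)\frac{v(s)}{\iota(s)}+\alpha\int_s^{s_0}\frac{v}{\iota^2}\,du .
\]
Below $s_1$, the function $P/\iota$ is only multiplied by a constant. We may thus differentiate \eqref{Rep} at $s=s_0$ under the integral sign. Fubini's theorem and a second use of \eqref{Rep} give
\[
(q+\eta\gamma)\,J'(0^+)=\int_{s_1}^{s_2}\frac{v}{\iota^2}\Big[(\alpha+\eta-1)P\,w+\alpha\big((q+\eta\gamma)R-P\big)\Big]ds .
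\]
We have $w=\eta-(\alpha+\eta)\sigma/s$, $\ q+\eta\gamma=\gamma(\alpha+\eta)$ and $\eps=\gamma(1-\alpha-\eta)$. The square bracket is therefore equal to $-(\alpha+\eta)Z$, and \eqref{Var} follows.
\end{proof}

\end{document}
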